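# Jeffreys-prior penalty, separation and maximum volume in binomial-response generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive power of Jeffreys' prior, used as a likelihood penalty, gives finite estimates in binomial regression even when the data are separated. We determine which of the many separating hyperplanes the penalty selects as the power tends to zero. For logistic regression with any full-rank model matrix, the local maximizers diverge along the vertices of a polyhedron defined by the data, every vertex occurs, and the global maximizer is selected by a D-optimality criterion. For completely separated data in general position, a ridge penalty selects the widest empty slab between the two classes, whereas the Jeffreys-prior penalty selects the slab whose contact points span the simplex of largest volume. The probit link selects the same slab, and the limits for the log-log, complementary log-log and cauchit links are also found. The preference for volume has a price in prediction. There is a separable population with bounded covariates on which the estimator has misclassification probability at least $\{\lfloor (p-1)/2\rfloor-o_p(1)\}\log n/n$, simultaneously for all powers in a bounded range, including the bias-reducing one. To first order, no separating hyperplane can do worse, while the maximum-margin hyperplane attains order $p/n$.

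Keywords: *bias reduction*; *coefficient path*; *data separation*; *D-optimality*; *maximum margin*; *penalized likelihood*

## 1 Introduction

Logistic regression is often fitted with a penalty so that the estimates exist whatever responses are observed. Let $y_i$ be the number of successes in $m_i$ trials at the covariate vector $x_i\in\Re^p$ $(i=1,\ldots,n)$, and assume throughout that the matrix $X$ with rows $x_i^\top$ has rank $p$. With success probabilities $\pi_i=G(\eta_i)$ and $\eta_i=x_i^\top\beta$, the log-likelihood is
$$
l(\beta)=\sum_{i=1}^n\{y_i\log\pi_i+(m_i-y_i)\log(1-\pi_i)\},\tag{1}
$$
and logistic regression has $G(\eta)=e^\eta/(1+e^\eta)$. Penalization by a power of Jeffreys' prior gives
$$
l^\dagger(\beta;a)=l(\beta)+a\log\det\{X^\top W(\beta)X\}\qquad(a>0),\tag{2}
$$
where $W$ is diagonal with elements $w_i=m_i\omega(\eta_i)$ and $\omega=(G')^2/\{G(1-G)\}$. We write $\beta^{(a)}$ for any global maximizer of (2). For the logit link, $\beta^{(1/2)}$ is the reduced-bias estimator of Firth (1993).

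When the data are separated, (1) has no maximizer (Albert and Anderson, 1984), and Heinze and Schemper (2002) recommended $\beta^{(1/2)}$ as a remedy. Kosmidis and Firth (2021) showed that $\beta^{(a)}$ is finite for every $a>0$ and the common links, and Ogawa and Tomo (2023) supplied a uniform bound that completes the existence argument. Kosmidis and Firth (2021) also plotted the path $a\mapsto\beta^{(a)}$ for a separated data set, and showed that increasing $a$ shrinks the fit towards equiprobability.

The other end of that path does not seem to have been examined, although small values of $a$ are in use (Elgmati et al., 2015; Sterzinger and Kosmidis, 2023). Under separation, $\beta^{(a)}$ must diverge as $a\to0$, and the likelihood generally leaves a whole cone of directions available. Kosmidis (2026) characterizes the linear combinations of parameters that the likelihood leaves indeterminate, even in sign. What does the penalty decide about them?

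For norm penalties the answer is known. The direction of the estimate maximizes the margin in the chosen norm (Rosset et al., 2004), and gradient descent behaves like the ridge penalty (Soudry et al., 2018; Ji and Telgarsky, 2018). Those results do not cover (2). Its penalty need not be concave, and its maximizer is equivariant under all invertible linear transformations of the covariates, which the maximum-margin direction is not.

**Example 1.** Take a logistic regression with an intercept and two covariates. There is one failure at $(0,0)$, and one success at each of $(-1,1)$, $(1,1)$ and $(1+3s,1+s)$, where $s>0$. Exactly two empty slabs separate the classes while touching three of the points. The first touches the first three points, has width $1$, and gives the maximum-margin line. The second touches all points but $(-1,1)$, and has width $0.63$. The triangles formed by their contact points have areas $1$ and $s$. Corollary 1 below gives, as $a\to0$,
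$$
\beta^{(a)}=\begin{cases}(-1,\ 0,\ 2)^\top\log(1/a)+o(1)&(s<1),\\ (-1,\ -1,\ 3)^\top\log(1/a)+o(1)&(s>1).\end{cases}
$$
Increasing $s$ moves the last point further to the correct side of the maximum-margin line. Nevertheless, it makes the penalized fit abandon that line, and changes the limit of the second coefficient from $0$ to $-\infty$.

This paper derives the limiting form of all local and global maximizers of (2) for logistic regression, under complete or quasi-complete separation and with no condition on $X$ beyond its rank. Under complete separation, the selection rule is then found for the other four links considered by Kosmidis and Firth (2021). Finally, we show that the same mechanism operates at fixed $a$, and can make the reduced-bias estimator as poor a classifier as the worst hyperplane that separates the sample.

## 2 Logistic regression

### 2.1 Preamble

We use the standard splitting of the data into a separated and an overlapping part (Geyer, 2009; Ji and Telgarsky, 2018). Let
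$$
C=\{\gamma:\ x_i^\top\gamma\ge0\text{ if }y_i>0,\ \ x_i^\top\gamma\le0\text{ if }y_i<m_i\}.
$$
The data are separated if $C\neq\{0\}$, which is assumed in this section. Let $S$ be the set of $i$ with $x_i^\top\gamma\ne0$ for some $\gamma\in C$, and let $O$ be its complement. Each $i\in S$ has $y_i=m_i$ or $y_i=0$, and we put $z_i=x_i$ or $z_i=-x_i$, respectively.

Let $U$ be the span of $\{x_i:i\in O\}$, let $V=U^\perp$ have dimension $k$, and let the columns of $N$ be an orthonormal basis of $V$. The log-likelihood $l_O$ of the observations in $O$ has a unique maximizer $\hat\beta$ in $U$. Separation is complete if $O$ is empty, and then $k=p$ and $\hat\beta=0$.

The results are stated in terms of the polyhedron
$$
P=\{v\in V:\ z_i^\top v\ge1\ \ (i\in S)\}.
$$
It is non-empty and contains no line, so it has at least one vertex. For a vertex $v$, let $A(v)=\{i\in S:z_i^\top v=1\}$ be its set of contact points. For $u\in V$, define $\nu_i(u)=m_i\exp\{-z_i^\top(\hat\beta+u)\}$ and
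$$
\Phi_v(u)=\log\det\Big\{\sum_{i\in A(v)}\nu_i(u)N^\top z_iz_i^\top N\Big\}-\sum_{i\in A(v)}\nu_i(u).\tag{3}
$$
The maximizers of $\Phi_v$ form a non-empty compact set. All proofs are in the Supplementary Material.

### 2.2 Local maximizers

Fitting algorithms search for local maximizers of (2), so we describe these first.

**Theorem 1.** *Suppose that the data are separated and the link is logit.*

*i) Let $a_j\to0$, and let $\beta_j$ be any local maximizer of $l^\dagger(\beta;a_j)$. Then there are a vertex $v$ of $P$ and a stationary point $u$ of $\Phi_v$ such that, along a subsequence,*
$$
\beta_j=\hat\beta+v\log(1/a_j)+u+o(1).\tag{4}
$$

*ii) For every vertex $v$ and all small $a$, there is a local maximizer $\beta_v^{(a)}$ such that the distance from $\beta_v^{(a)}-\hat\beta-v\log(1/a)$ to the set of maximizers of $\Phi_v$ tends to zero.*

The maximum-margin direction is often determined by fewer than $k$ observations, and is then not a vertex. In that case no sequence of local maximizers approaches it.

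### 2.3 Global maximizers

**Theorem 2.** *If the $\beta_j$ in Theorem 1 are global maximizers, then the pair $(v,u)$ in (4) maximizes $\Phi_v(u)$ over all vertices $v$ of $P$ and all $u\in V$.*

The criterion has a design interpretation. Under (4), the fitted number of outcomes contrary to those observed is $a\nu_i(u)+o(a)$ for $i\in A(v)$, and $o(a)$ for the rest of $S$. Since $\nu_i(u+sv)=e^{-s}\nu_i(u)$ on $A(v)$, stationarity in the direction $v$ forces $\sum_{i\in A(v)}\nu_i(u)=k$. So the penalty distributes $ka+o(a)$ contrary outcomes over the separated observations. By (3), it places them so as to maximize the D-optimality criterion, among the designs on contact sets that have log-linear weights $\nu_i(u)/k$.

Call $P$ simple if every vertex has exactly $k$ contact points.

**Corollary 1.** *Suppose that $P$ is simple, and let $u_v\in V$ solve $\nu_i(u)=1$ for $i\in A(v)$. For all small $a$, the local maximizers of (2) are in one-to-one correspondence with the vertices of $P$, and*
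$$
\beta_v^{(a)}=\hat\beta+v\log(1/a)+u_v+o(1).
$$
*For all small $a$, every global maximizer corresponds to a vertex that maximizes $|\det\{N^\top z_i:i\in A(v)\}|$.*

Suppose that separation is complete, that the model has an intercept, and that both outcomes occur. A vertex $v$ then defines an empty slab $\{x:|x^\top v|<1\}$ between the classes. If the covariates have a joint density, then $P$ is almost surely simple, because no $p+1$ points in $\Re^{p-1}$ lie on two parallel hyperplanes. The determinant in Corollary 1 is $(p-1)!$ times the volume of the simplex spanned by the $p$ contact points. The penalty therefore selects the slab that contains the largest such simplex.

These results also describe the reduced-bias estimator itself. Multiplying all responses and totals by $M$ at $a=1/2$ is equivalent to keeping the data and taking $a=1/(2M)$. So (4) is also the expansion of the reduced-bias estimate when separated data are replicated.

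## 3 Non-logistic link functions

### 3.1 Preamble

In this section separation is complete, and $G$ is a distribution function with a continuous positive density on $\Re$. The limit depends on the link through the behaviour of $\bar\omega=\omega\circ G^{-1}$ near $0$ and $1$. Let $\sigma_i=y_i/m_i\in\{0,1\}$.

### 3.2 Light tails

Suppose that, for some $c_0,c_1>0$ and $\kappa_0,\kappa_1\in[0,2]$,
$$
\bar\omega(s)\sim c_0s\{\log(1/s)\}^{\kappa_0},\qquad\bar\omega(1-s)\sim c_1s\{\log(1/s)\}^{\kappa_1}\qquad(s\to0).\tag{5}
$$
Put $Q_0=-G^{-1}(a)$, $Q_1=G^{-1}(1-a)$ and $e_1=(1,0,\ldots,0)^\top$.

**Theorem 3.** *Suppose that (5) holds, that the first column of $X$ consists of ones, and that $P$ is simple. Every sequence $a\to0$ has a subsequence along which*
$$
\beta^{(a)}=\tfrac12(Q_1-Q_0)e_1+\tfrac12(Q_1+Q_0)\{v+o(1)\}.
$$
*Here $v$ is a vertex of $P$ that maximizes $\sum_{i\in A(v)}\kappa_{\sigma_i}$ and, subject to that, maximizes*
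$$
\det\{x_i:i\in A(v)\}^2\prod_{i\in A(v)}c_{\sigma_i}.
$$

Table 1: Constants in (5) and the leading term of $\beta^{(a)}$, with $L=\log(1/a)$.

| Link function | $(c_0,\kappa_0)$ | $(c_1,\kappa_1)$ | Leading term |
|---|---|---|---|
| logit | $(1,0)$ | $(1,0)$ | $vL$ |
| probit | $(2,1)$ | $(2,1)$ | $v(2L)^{1/2}$ |
| c-log-log | $(1,0)$ | $(1,2)$ | $(v-e_1)L/2$ |
| log-log | $(1,2)$ | $(1,0)$ | $(v+e_1)L/2$ |

Table 1 shows that the logit and probit links have the same selection rule, and put the boundary in the middle of the slab. The complementary log-log link first maximizes the number of successes among the contact points, and uses volume only to break ties. Its limiting boundary passes through those successes. The log-log link does the same with failures.

### 3.3 The cauchit link

The cauchit link does not satisfy (5). Its limit involves all of the observations.

**Theorem 4.** *For the cauchit link, $a\beta^{(a)}$ is bounded as $a\to0$. Each of its limit points maximizes, over $\{u:z_i^\top u>0\text{ for all }i\}$, the function*
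$$
\Psi(u)=\log\det\Big\{\sum_{i=1}^n\frac{m_iz_iz_i^\top}{(z_i^\top u)^3}\Big\}-\sum_{i=1}^n\frac{m_i}{\pi z_i^\top u}.
$$

## 4 Maximum penalized likelihood as a classification rule

A large empty simplex can mark a region that the sample happened to miss, and a boundary placed there may misclassify future observations. This section quantifies the effect for the logit link.

Let $(x_i,y_i)$ be independent copies of $(x,y)$, with $y$ binary, and put $z=(2y-1)x$. Call the population separable if, for some $\gamma$, $z^\top\gamma>0$ almost surely. The misclassification probability of $\beta$ is $\operatorname{err}(\beta)=\operatorname{pr}(z^\top\beta\le0)$.

**Theorem 5.** *Fix $p\ge3$, let $q=\lfloor(p-1)/2\rfloor$, and let $n\to\infty$.*

*i) For every $\delta>0$, with probability tending to one uniformly over separable populations, every $\beta$ with $z_i^\top\beta>0$ $(i=1,\ldots,n)$ has*
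$$
\operatorname{err}(\beta)\le(q+\delta)\frac{\log n}{n}.
$$

*ii) There is a separable population with bounded covariates, depending only on $p$, with the following property. For every $\delta>0$ and $a_0>0$, with probability tending to one, all global maximizers of (2) satisfy*
$$
\operatorname{err}(\beta^{(a)})\ge(q-\delta)\frac{\log n}{n}\qquad\text{for all }a\in(0,a_0].
$$
*For that population, every limiting vertex $v$ in Theorem 2 has $n\operatorname{err}(v)/\log n\to q$ in probability.*

The model in ii) has an intercept when $p$ is even and none when $p$ is odd. Part i) combines the double-sampling argument of Vapnik and Chervonenkis (1971) with a counting bound of Clarkson and Shor (1989), and serves as the benchmark. Part ii) shows that the limit of the path attains that benchmark, including its constant. It also shows that no choice of $a\le a_0$, even a data-dependent one, improves on it to first order.

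By comparison, the maximum-margin hyperplane has error $O_p(p/n)$ on every separable population (Bousquet et al., 2020). It is known that an unfavourably chosen rule that fits the sample can lose a logarithmic factor (Haussler et al., 1994; Auer and Ortner, 2007). Theorem 5 shows that the reduced-bias estimator can incur that loss.

## 5 Illustrations

In the basketball example of Kosmidis and Firth (2021), the separated observations are the 17 games lost by Philadelphia 76ers, and $k=1$. There is one vertex, and the fitted number of wins for that team is $a+o(a)$. If $\hat\beta_{j(g)}$ is the maximum likelihood ability of the opponent in game $g$, estimated from the other 245 games, then the ability of Philadelphia 76ers along the path is
$$
\log a-\log\sum_{g=1}^{17}\exp(-\hat\beta_{j(g)})+o(1).
$$

A polyhedron that is not simple arises from the endometrial cancer data of Heinze and Schemper (2002), in which all patients with neovascularization have high histology grade. Kosmidis (2026) gives those patients their own intercept and their own slope $\theta$ for the pulsatility index PI, with a common slope for the endometrium height EH, and finds that $\theta$ is indeterminate. Here $k=2$, and in suitable coordinates $P=\{v:v_1+v_2\mathrm{PI}_i\ge1\ (i\in S)\}$. Its only vertex is $(1,0)$, at which all the separated patients are contact points.

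With the logit link, the estimate of $\theta$ therefore stays bounded as $a\to0$. By Theorem 2, its limit points maximize the variance of PI among those patients, under weights proportional to $\exp(-\hat\beta_{\rm EH}\mathrm{EH}_i-\theta\,\mathrm{PI}_i)$. A stable estimate along the path is thus no evidence that the likelihood determines the coefficient.

## 6 Concluding remarks

Kosmidis and Firth (2021) suggest computing the path by warm starts from its smallest value of $a$. Theorem 1 shows that, for small enough $a$, the first fit faces at least as many local maxima as $P$ has vertices. When the vertices can be enumerated, Theorem 2 identifies which branch to start from.

Some cases remain untreated. The results for non-logistic links do not cover quasi-complete separation, and Theorem 3 requires a simple polyhedron. Theorem 5 ii) concerns global maximizers and a specially constructed population. It says nothing about typical covariate distributions, and it does not conflict with bias reduction at a finite true parameter value.

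## Supplementary material

### S1 Preliminaries

We write $K$ and $c$ for positive constants that may change from line to line. A basis is a set $B$ of $p$ indices with $d_B=\det\{x_i:i\in B\}\ne0$. As in Chen et al. (2008) and Ogawa and Tomo (2023), we use the Cauchy–Binet formula
$$
D(\beta)=\det(X^\top WX)=\sum_Bd_B^2\prod_{i\in B}w_i.\tag{S1}
$$
For all links considered here, $\omega$ is bounded and vanishes at $\pm\infty$. So $D(\beta)\to0$ as $\|\beta\|\to\infty$, and global maximizers of (2) exist.

For $i\in S$ put
$$
t_i=z_i^\top\beta,\qquad\epsilon_i=|y_i/m_i-\pi_i|,\qquad\lambda_i=m_i\epsilon_i/a.
$$
Observation $i$ contributes $m_i\log(1-\epsilon_i)\le-a\lambda_i$ to $l$. In Sections S1 to S5, $L=\log(1/a)$.

Adding suitable elements of $C$ gives $\gamma^*\in C\subseteq V$ with $z_i^\top\gamma^*>0$ for all $i\in S$. Hence $P$ is non-empty, and it contains no line because $X$ has full rank.

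If $b\in U$ satisfies the inequalities that define $C$ for all $i\in O$, then $b+K\gamma^*\in C$ for large $K$. This gives $x_i^\top b=0$ on $O$, so $b=0$. For the logit link, $l_O$ therefore tends to $-\infty$ along every ray in $U$. It is strictly concave on $U$, so $\hat\beta$ exists and is unique.

The Cauchy–Binet formula applied to (3) gives
$$
\Phi_v(u)\le K+\max_{B}\sum_{i\in B}\log\nu_i(u)-\sum_{i\in A(v)}\nu_i(u),
$$
where the maximum is over the $k$-subsets of $A(v)$ with linearly independent $N^\top z_i$. On an upper level set of $\Phi_v$, all $\nu_i$ are therefore bounded, and those in one such subset are bounded away from zero. So the upper level sets are compact.

**Lemma 1.** *For the logit link, a vertex $v$, $b\in U$ and $u\in V$,*
$$
l^\dagger(\hat\beta+b+Lv+u;a)=l_O(\hat\beta+b)+a\{k\log a+R_a(b,u)\}.
$$
*As $a\to0$, $R_a(b,u)$ converges to $F(b)+\Phi_v(b+u)$, uniformly on compact sets and together with its first two derivatives. Here $F$ is smooth and does not depend on $v$, and $\Phi_v$ is extended to $\Re^p$ by formula (3).*

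*Proof.* For $i\in S$ we have $m_ie^{-t_i}=a^{z_i^\top v}\nu_i(b+u)$. Hence both $m_i\log(1+e^{-t_i})/a$ and $w_i/a$ converge, locally uniformly and with all derivatives, to $\nu_i(b+u)$ if $i\in A(v)$ and to zero otherwise.

Let the columns of $N_0$ be an orthonormal basis of $U$, and put $\Lambda=(N_0,\ a^{-1/2}N)$. Since $N^\top x_i=0$ on $O$, the off-diagonal blocks of $\Lambda^\top X^\top WX\Lambda$ are $O(a^{1/2})$, as are their derivatives. The diagonal blocks converge to
$$
\sum_{i\in O}w_i(\hat\beta+b)N_0^\top x_ix_i^\top N_0\qquad\text{and}\qquad\sum_{i\in A(v)}\nu_i(b+u)N^\top z_iz_i^\top N,
$$
which are positive definite. The determinant of the whole matrix is $a^{-k}D$. The result follows with $F$ the log-determinant of the first block, or $F=0$ if $U=\{0\}$. ∎

### S2 Proof of Theorem 1

We prove i) in three steps, dropping the index $j$ and passing to subsequences as needed. Let $E$ and $\operatorname{cov}$ refer to a random basis $B$ whose probabilities are proportional to the terms of (S1), and put $T_B=\sum_{i\in B}\tanh(\eta_i/2)x_i$. Since $(\log\omega)'=-\tanh(\eta/2)$ and $(\log\omega)''=-2\omega$,
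$$
\nabla l^\dagger=\nabla l_O+a\sum_{i\in S}\lambda_iz_i-aE(T_B),\tag{S2}
$$
$$
\nabla^2l^\dagger=-X^\top WX+a\operatorname{cov}(T_B)-2aE\Big\{\sum_{i\in B}\omega(\eta_i)x_ix_i^\top\Big\}.\tag{S3}
$$
At a local maximizer, (S2) vanishes and (S3) is negative semidefinite.

*Step 1: the $\lambda_i$ are bounded.* The vector $T_B$ is bounded and $\gamma^{*\top}\nabla l_O=0$. The inner product of (S2) with $\gamma^*$ therefore gives $\lambda_i=O(1)$ for all $i\in S$. It follows that $t_i\to\infty$ and $w_i\sim a\lambda_i$ on $S$, and that $\nabla l_O=O(a)$.

The gradient of a concave function with a unique maximizer is bounded away from zero outside each neighbourhood of that maximizer. So the projection of $\beta$ on $U$ tends to $\hat\beta$.

We may assume that each $\lambda_i$ converges. Let $A$ be the set of $i\in S$ for which the limit is positive, put $J=O\cup A$, and let $H$ be the span of $\{x_i:i\in J\}$. Then $w_i\ge ca$ for $i\in J$, and $w_i=o(a)$ otherwise.

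*Step 2: $H=\Re^p$.* Let $\gamma\in H^\perp$, so that only observations outside $J$ have $x_i^\top\gamma\neq0$. Equation (S2) gives $E(\gamma^\top T_B)\to0$. In the quadratic form of (S3) at $\gamma$, the first and last terms are $o(a)$, so $\operatorname{var}(\gamma^\top T_B)\to0$.

Fix a basis $B$ whose probability stays bounded away from zero. Then $\gamma^\top T_B\to0$ for every $\gamma\in H^\perp$. As $\tanh(\eta_i/2)x_i\to z_i$ on $S$, this means that
$$
\sum_{i\in B\setminus J}z_i\in H.\tag{S4}
$$

We claim that $\{x_i:i\in B\cap J\}$ spans $H$. If not, there is $r\in J$ such that the expansion of $x_r$ in the basis $B$ has a non-zero coefficient at some $i\in B\setminus J$. Exchanging $i$ for $r$ gives another basis. The probability of $B$ relative to that basis is a constant times $w_i/w_r$, which tends to zero. This contradicts the choice of $B$.

If $B\setminus J$ were non-empty, (S4) and the claim would give a non-trivial linear relation among the vectors of $B$. Hence $B\subseteq J$ and $H=\Re^p$.

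*Step 3: the expansion.* By Step 2, $A$ contains a set $B_0$ of $k$ indices with linearly independent $N^\top z_i$. Let $v\in V$ solve $z_i^\top v=1$ for $i\in B_0$. For every $i\in S$,
$$
t_i-L=\log(m_i/\lambda_i)+o(1).
$$
This converges for $i\in B_0$, so $\beta-\hat\beta-Lv$ converges to some $u\in V$. For every $i\in S$, the quantity $t_i-L=L(z_i^\top v-1)+O(1)$ is bounded below, so $v\in P$. Having $k$ independent active constraints, $v$ is a vertex. Finally, the gradient of $R_a$ in its second argument vanishes at each local maximizer, so $u$ is stationary for $\Phi_v$ by Lemma 1.

For ii), choose $\rho$ so that all maximizers of $\Phi_v$ have norm less than $\rho$, and let $u^*$ be one of them. Let $(b_a,u_a)$ maximize the function in Lemma 1 over $\|b\|\le1$ and $\|u\|\le\rho$.

Comparison with $(0,u_a)$ gives $l_O(\hat\beta)-l_O(\hat\beta+b_a)=O(a)$, so $b_a\to0$. Comparison with $(b_a,u^*)$ gives $R_a(b_a,u_a)\ge R_a(b_a,u^*)$, so every limit point of $u_a$ maximizes $\Phi_v$. For small $a$, the point $(b_a,u_a)$ is therefore interior, and gives the required local maximizer. ∎

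### S3 Proofs of Theorem 2 and Corollary 1

Let $v'$ be any vertex and let $u'\in V$. A global maximizer satisfies
$$
l^\dagger(\beta;a)\ge l^\dagger(\hat\beta+Lv'+u';a).
$$
Apply Lemma 1 to both sides, using (4) and $l_O\le l_O(\hat\beta)$ on the left. After cancelling the common terms and dividing by $a$, the limit is $\Phi_v(u)\ge\Phi_{v'}(u')$. This proves Theorem 2.

If $A(v)$ has $k$ elements, then
$$
\Phi_v=2\log|\det\{N^\top z_i:i\in A(v)\}|+\sum_{i\in A(v)}(\log\nu_i-\nu_i).
$$
The $\log\nu_i$ are affine coordinates on $V$. So $\Phi_v(b+u)$ has a negative definite Hessian in $u$. The only stationary point of $\Phi_v$ on $V$ is $u_v$, where the last sum equals $-k$. Theorems 1 and 2 now give all of Corollary 1 except that each vertex carries only one local maximizer.

To prove that, take the Hessian in $(b,u)$ of the function in Lemma 1, and multiply its rows and columns for $u$ by $a^{-1/2}$. The result converges, uniformly on compact sets, to a negative definite block-diagonal matrix. So, for small $a$, the function is strictly concave on the unit ball around $(0,u_v)$, and has at most one stationary point there. By Theorem 1 i), for small $a$ every local maximizer lies in one of these balls. ∎

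### S4 Proof of Theorem 3

Let $f_0(r)=-G^{-1}(e^{-r})$ and $f_1(r)=G^{-1}(1-e^{-r})$. These functions increase to infinity, with $Q_\sigma=f_\sigma(L)$ and
$$
t_i=f_{\sigma_i}\{L+\log(m_i/\lambda_i)\}.
$$
By (5), $f_\sigma'(r)\sim c_\sigma^{-1/2}r^{-\kappa_\sigma/2}$. Hence $rf_\sigma'(r)/f_\sigma(r)$ is bounded for large $r$, and
$$
f_\sigma\{L+o(L)\}\sim Q_\sigma.\tag{S5}
$$
Also by (5), $\bar\omega(s)$ and $\bar\omega(1-s)$ are at most $Ks\{1+\log(1/s)\}^2$ on $(0,1)$. So, for all $\beta$ and small $a$,
$$
w_i\le KaL^2\max(\lambda_i^{1/2},\lambda_i^2).\tag{S6}
$$
Define $\bar\beta=\{2\beta-(Q_1-Q_0)e_1\}/(Q_0+Q_1)$. Since $z_i^\top e_1=2\sigma_i-1$,
$$
z_i^\top\bar\beta-1=2(t_i-Q_{\sigma_i})/(Q_0+Q_1).\tag{S7}
$$

*The determinant near a vertex.* Consider parameter values for which $\log\lambda_i=o(L)$ on a basis $B$. By (S5) and (S7), $\bar\beta$ tends to the solution $v$ of $z_i^\top v=1$ $(i\in B)$.

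Suppose that $v\in P$. Then $v$ is a vertex, and $A(v)=B$ because $P$ is simple. For $i\notin B$, (S7) gives $t_i\ge(1+c)Q_{\sigma_i}$ for small $a$, and then (S5) gives $\lambda_i\le a^{c'}$ for some $c'>0$. By (S6), the term for $B$ dominates (S1). Using (5) for that term,
$$
\log D=p\log a+\log D_v+\sum_{i\in B}\log\lambda_i+o(1),\qquad D_v=d_B^2\prod_{i\in B}c_{\sigma_i}L^{\kappa_{\sigma_i}}.\tag{S8}
$$
In particular, for any vertex $v'$, the parameter value with $\lambda_i=1$ on $A(v')$ has
$$
l^\dagger/a=p\log a+\log D_{v'}-p+o(1)\ge p\log a-K.\tag{S9}
$$

*The global maximizer.* Now take $\beta=\beta^{(a)}$, along a subsequence on which a fixed basis $B$ gives the largest term of (S1). By (S6) and (S9),
$$
\sum_{i\in B}\max(\tfrac12\log\lambda_i,\ 2\log\lambda_i)-\sum_{i=1}^n\lambda_i\ge-K-2p\log L.
$$
Therefore $\lambda_i=O(\log L)$ for all $i$, and $|\log\lambda_i|=O(\log L)$ on $B$. So $\bar\beta$ tends to the vector $v$ determined by $B$. The upper bound on the $\lambda_i$, with (S5) and (S7), shows that $v\in P$.

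Thus (S8) applies, and comparison with (S9) gives, for every vertex $v'$,
$$
\log(D_v/D_{v'})\ge\sum_{i\in B}(\lambda_i-1-\log\lambda_i)+o(1)\ge o(1).
$$
So $D_v$ has the largest power of $L$ among the vertices and, subject to that, the largest coefficient. ∎

### S5 Proof of Theorem 4

The cauchit link is symmetric, with $1-G(t)\sim1/(\pi t)$ and $\omega(t)\sim1/(\pi t^3)$ as $t\to\infty$. Hence
$$
l^\dagger(u/a;a)/a-3p\log a\to\Psi(u)-p\log\pi,
$$
uniformly on compact subsets of the open cone in the statement.

Also $\omega(t)\le K\{1-G(t)\}^3$ for all real $t$. If $B$ gives the largest term of (S1) at $\beta^{(a)}$, then comparison with any fixed $u$ in the cone yields
$$
3\sum_{i\in B}\log\lambda_i-\sum_{i=1}^n\lambda_i\ge-K.
$$
So all $\lambda_i$ are bounded, and those in $B$ are bounded away from zero. Since $\lambda_i\sim m_i/(\pi at_i)$, the vector $a\beta^{(a)}$ stays in a compact subset of the open cone. The uniform convergence completes the proof. ∎

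### S6 Proof of Theorem 5

**Part i).** The map $z\mapsto z/(z^\top\gamma)$ sends the population into an affine space of dimension $d=p-1$, and sends each error set $\{z^\top\beta\le0\}$ to a half-space, possibly trivial.

By Clarkson and Shor (1989), half-spaces cut off at most $K_dM^{\lfloor d/2\rfloor}j^{\lceil d/2\rceil}$ subsets of size at most $j$ from $M$ points in $\Re^d$, for $j\ge1$. General position is not needed, because each such subset can be cut off strictly and so survives a small perturbation of the points.

Put $\rho=(q+\delta)\log n/n$. Suppose that some half-space of probability more than $\rho$ contains no sample point. Draw $hn$ further points, for a fixed integer $h\geq 2$. By Chebyshev's inequality, for large $n$ that half-space contains at least $j_0=(h-1)n\rho$ of them with probability at least $1/2$.

Given the pooled points, the original sample is a uniformly random subset of size $n$. It avoids a specified set of $j$ points with probability at most $\{h/(h+1)\}^j$. The probability that the supposed half-space exists is therefore at most
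$$
2\sum_{j\ge j_0}K_d\{(h+1)n\}^qj^p\Big(\frac h{h+1}\Big)^j=n^{\,q-(q+\delta)(h-1)\log(1+1/h)+o(1)}.
$$
This tends to zero if $h$ is large enough.

**Part ii).** The covariate vector is $(\xi,\zeta_1,\ldots,\zeta_q)$, with $\xi\in\Re$ and $\zeta_j\in\Re^2$, preceded by a $1$ if $p$ is even. The population is as follows.

- With probability $1/2$ the point is *axial*: all $\zeta_j$ are zero and $\xi=\pm T^{24}$, where $T$ is uniform on $(0,1)$ and the signs are equally likely.
- With probability $1/(2q)$ for each $j$, the point lies on *circle $j$*: $\xi=1$, $\zeta_j$ is uniform on the unit circle, and the other $\zeta$ are zero.

The response is $y=1$ if and only if $\xi>0$.

With probability tending to one, the sample has the following two properties.

(a) At least $n^{1/2}$ axial points of each sign have $|\xi|\le8^{24}n^{-12}$, and all axial points have $|\xi|\ge n^{-48}$.

(b) On each circle $j$, all angular gaps between neighbouring points are at least $n^{-3}$, and the largest is $\Delta_j=\{4\pi q+o(1)\}\log n/n$.

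The last assertion holds because the largest spacing of $M$ uniform points on a circle of unit length, divided by $\log M/M$, tends to one in probability (Lévy, 1939). The others follow from Chebyshev's inequality and union bounds.

Assume (a) and (b), so that $X$ has full rank, and redefine $L=\log(n/a)$. Then $L\ge\tfrac12\log n$ for large $n$. All constants and $o(1)$ terms below are uniform in $a\in(0,a_0]$.

*Step 1: the linear predictor on a circle.* Write $\beta=(\beta_0,b,\alpha_1,\ldots,\alpha_q)$, with $\beta_0=0$ if $p$ is odd, and put $\tau=\beta_0+b$. On circle $j$ the linear predictor is $t=\tau+\alpha_j^\top\zeta_j$.

Take two neighbouring points at angles $\pm\Delta/2$, measured from the middle of their gap. Given $\tau$, any two values $t_\pm$ at these points determine $\alpha_j$, and at angle $\phi$,
$$
t(\phi)=\tau\Big\{1-\frac{\cos\phi}{\cos(\Delta/2)}\Big\}+\frac{t_+\sin(\Delta/2+\phi)+t_-\sin(\Delta/2-\phi)}{\sin\Delta}.\tag{S10}
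$$
By (b), the factor multiplying $\tau$ is at least $cn^{-6}$ at every other sample point of the circle. If $|t_\pm|\le nL$, the second term is at most $Kn^4L$ in absolute value. So, for large $n$,
$$
\tau\ge cn^{12}L\ \text{ and }\ |t_\pm|\le nL\quad\Longrightarrow\quad t>nL\text{ at all other sample points of that circle}.\tag{S11}
$$

*Step 2: a reference value.* If $p$ is even, choose $(\beta_0,b)$ so that $t_i=L$ at the axial point of each sign with smallest $|\xi|$. If $p$ is odd, do this for the single axial point with smallest $|\xi|$. By (a), $\tau\ge cn^{12}L$. Choose each $\alpha_j$ so that $t_\pm=L$ at one pair of neighbours.

By (S11), all observations then have $t_i\ge L$, so $l\ge-ne^{-L}=-a$. The $p$ chosen points form a basis with $|d_B|\ge n^{-K}$ and weights at least $e^{-L}/4$. Hence $l^\dagger\ge-KaL$ at this parameter value.

For all $\beta$ we have $l\le0$ and $\log D\le K\log n$. So any global maximizer, which we fix from now on, has
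$$
l\ge-KaL,\qquad\log D\ge-KL.\tag{S12}
$$

*Step 3: $\tau$ is large.* By (S12), $t_i\ge-KL\ge-nL$ for all $i$. Among the axial points of each sign with $|\xi|\le 8^{24}n^{-12}$, at least one has
$$
\log(1+e^{-t_i})\le KaLn^{-1/2}\le KLe^{-L/2},
$$
and hence $t_i\ge L/3$. Let these two points have coordinates $\xi_+>0>\xi_-$. Adding their inequalities gives $b(\xi_+-\xi_-)\ge2L/3$, so $b\ge cn^{12}L$. Therefore
$$
\tau=(\beta_0+b\xi_+)+b(1-\xi_+)\ge cn^{12}L.
$$

*Step 4: two points on each circle carry the information.* Call a sample point on a circle low if $t_i\le nL$. The set $\{t\le nL\}$ is an arc. If it contains two sample points then it contains two neighbours, and (S11) excludes a third.

Every basis includes at least two points from each circle. The bases that include a circle point which is not low contribute at most $Kn^pe^{-nL}$ to (S1), and this is $o(D)$ by (S12). So each circle has exactly two low points, and they are neighbours.

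Let their gap be $\delta_j$ and their weights be $w_{j+}$ and $w_{j-}$. The matrices of the remaining bases are block triangular, so
$$
D=\{1+o(1)\}\,D_0\prod_{j=1}^qw_{j+}w_{j-}\sin^2\delta_j,\tag{S13}
$$
where $D_0$ is the determinant of the information that the axial points provide about $(\beta_0,b)$, or about $b$ if $p$ is odd.

*Step 5: the chosen gaps are nearly the largest.* For one $j$, change $\alpha_j$ so that the values of $t$ at the two low points are attained instead at the ends of the largest gap. By (S11), $l$ decreases by at most $ne^{-nL}=o(a)$. By (S1) and (S13), $\log D$ increases by at least $2\log(\sin\Delta_j/\sin\delta_j)-o(1)$. Global maximality therefore forces $\delta_j=\{1-o(1)\}\Delta_j$.

*Step 6: the chosen gaps are misclassified.* Apply (S10) to the low points of circle $j$. For $|\phi|\le(1-1/n)\delta_j/2$, the factor multiplying $\tau$ is at most $-c\delta_j^2/n\le-cn^{-3}$. Hence
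$$
t(\phi)\le-cn^9L+Kn^4L<0,
$$
although $y=1$ on the whole circle. This arc has population probability
$$
(1-1/n)\frac{\delta_j}{4\pi q}=\{1-o(1)\}\frac{\log n}{n}.
$$
Summing over the $q$ circles proves the lower bound.

Finally, let $v$ be a limit of $\beta^{(a)}/\log(1/a)$. Along a subsequence the chosen gaps are constant, so $z^\top v\le0$ on the same arcs, and $v$ satisfies the lower bound. Since $v\in P$ separates the sample, part i) gives the matching upper bound. ∎
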